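# The Price of Volume Fluctuation in Online and Predictive Cloud-Edge Scrubbing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zeng, Jiao, Zhong, and Song schedule unsplittable DDoS flows between a capacitated edge and cloud scrubbing centers, with a competitive guarantee that grows at least linearly in the number of flows. We study how far this guarantee can be improved under two assumptions: route setup costs depend on the flow but not on the center, and each flow is active during one interval, in which its volume stays in a known band $[s_j,Vs_j]$. Let there be $m$ centers and at most $n$ simultaneous flows. We first prove that every randomized online algorithm, with any finite window of exact predictions, has ratio at least $(1-o(1))V\ln(mn)$, provided that $V$ is bounded away from 1 and $V\ln(2m)=n^{o(1)}$. We next show that, in this range, a bound of $(1-o(1))V\ln n$ holds for one center even if all prices, capacities, and flow lifetimes are announced in advance. Finally, we design a randomized algorithm that uses no prediction window and has ratio $(V+O(V^{4/5}))(\ln(mn)+5)$. In the stated range, the optimal ratio against an oblivious adversary is therefore $(1+o(1))V\ln(mn)$ as $V\to\infty$.

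**Index Terms**—DDoS mitigation, cloud-edge scrubbing, competitive analysis, lower bounds, inaccurate predictions

## 1 Introduction

An enterprise under a DDoS attack can scrub each suspicious flow on its own premises or divert it to a cloud center. The local facility has limited capacity, the centers charge by volume, and every new route has a setup cost. Zhou et al. [1] formulate the resulting online problem and solve it by regularization and randomized rounding. Their stated ratio contains a rounding factor that is at least the number of flows and also depends on the extreme prices and volumes. Their predictive algorithm has the same guarantee as their prediction-free one.

Two questions are examined there only by experiment. The first is the effect of volumes that oscillate around a base rate. The second is the effect of inaccurate predictions, whose formal analysis is left as future work. One parameter describes both: the ratio $V$ between the largest and the smallest volume that a flow may take. A fluctuation of $\pm30\%$, for example, gives $V=13/7$.

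In this paper, we find the dependence of the optimal randomized ratio on $V$. We assume that setup costs do not depend on the center, and that each flow has one lifetime and a known volume band.

First, we prove that fluctuation multiplies the logarithmic lower bounds known from paging and task systems. If $V$ is bounded away from 1 and $V\ln(2m)=n^{o(1)}$, no algorithm beats $(1-o(1))V\ln(mn)$. This holds for unit setup costs, unlimited computation, and any finite prediction window (Theorem 1).

We next give the algorithm a forecast of the entire horizon that is exact except for the position of each volume in its band. An exact forecast would allow ratio 1. In the range above, this forecast leaves a lower bound of $(1-o(1))V\ln n$ for one center and flow-dependent setup costs (Theorem 2).

Finally, we design an algorithm with ratio $(V+O(V^{4/5}))(\ln(mn)+5)$ for arbitrary prices, capacities, and base rates (Theorem 3). It matches the first lower bound up to a constant factor, and matches its leading constant as $V\to\infty$ (Corollary 1).

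## 2 Related Work

**Regularization and Look-Ahead:** Buchbinder, Chen, and Naor [2] obtained logarithmic ratios for fractional covering with switching costs. Shi, Lin, and Jiao [3] combined regularization with look-ahead. Our fractional algorithm is a variant of [2] that uses knapsack-cover inequalities as in [4].

**Caching with Sizes:** Randomized paging and uniform metrical task systems have logarithmic ratios [5], [6]. For pages of fixed, unequal sizes and costs, Bansal, Buchbinder, and Naor [4] obtained a polylogarithmic ratio, and Adamaszek et al. [7] obtained a logarithmic one. Even, Medina, and Rawitz [8] let a page change its size when it is requested. The balanced coloring in our rounding follows the method of [4], [7].

These results do not cover sizes that all change in every slot. To match a leading constant, we also need a rounding that loses only a factor $1+o(1)$ in setup cost.

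**Lower Bounds for Online Covering:** The closest work is by Doron-Arad and Naor [9], who proved that every randomized algorithm for unweighted online set cover with $k$ sets has ratio $\Omega(\sqrt k)$. We borrow their idea of randomly halving an expanding family of candidate solutions and testing the algorithm against the survivors. Levin [10] amplified such a bound along a random path in a tree. Our second lower bound also uses a version of Meyerson's parking permit instance [11], with a recursion like that of Coester and Turoczy [12].

In set cover, a wrong set contributes nothing to an element. Here every diverted flow contributes at least a $1/V$ fraction of its peak volume. The direct embedding of $k$ sets needs $V=k$, so it yields only $\Omega(\sqrt V)$. We obtain the full factor $V$, multiplied by the full logarithm.

## 3 Model and Formulation

### 3.1 System Modeling

**Flows:** Flow $j$ is active during one interval of time slots, and at most $n$ flows are active at once. On arrival it announces a base rate $s_j>0$. Its volume $\sigma_{jt}$ lies in $[s_j,Vs_j]$ while it is active and is zero otherwise.

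**Edge and Clouds:** The edge has capacity $C_t\ge0$ and unit price $d\ge0$. There are at most $m$ centers, and center $i$ has unit price $b_{it}\ge0$. Setting up a route for flow $j$ costs $c_j>0$ at every center. Section 7 discusses general costs $c_{ij}$.

**Prediction Window:** An algorithm with window $w$ sees the exact inputs of slots $t,\dots,t+w-1$ before deciding slot $t$. It knows $n$, $m$, and $V$.

### 3.2 Problem Formulation and Challenges

**Problem Formulation:** Let $y_{ijt}\in\{0,1\}$ indicate that flow $j$ is diverted to center $i$, with $y_{ij0}=0$, and let $y_{jt}=\sum_i y_{ijt}$. The problem is

$$
\begin{aligned}
\min\quad&\sum_{t,j}d\sigma_{jt}(1-y_{jt})+\sum_{t,i,j}\big(b_{it}\sigma_{jt}y_{ijt}+c_j(y_{ijt}-y_{ij,t-1})^+\big)\\
\text{s.t.}\quad&y_{jt}\le1\quad\forall j,t,\qquad\sum_j\sigma_{jt}(1-y_{jt})\le C_t\quad\forall t.
\end{aligned}
$$

This is the program $\mathbf{P_u}$ of [1, Section 6.1] with zero waste penalty and $c_{ij}=c_j$. We use that version because Constraints (1a), (1b), and (1d) of [1], read literally, admit only one active flow at the edge.

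Let OPT be the offline optimum. An algorithm has ratio $\rho$ if it is always feasible and its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every input fixed in advance.

**Challenges:** If the optimum diverts $\mu$ flows of equal base rate, then diverting any $V\mu$ such flows is safe. A lower bound must force this waste repeatedly, without seeing the algorithm's choices or revealing the optimum. An upper bound must respect the capacity in every slot while paying barely more than independent rounding does.

## 4 Lower Bounds

### 4.1 Construction of the Hard Inputs

Fix $0<\delta\le1/4$ and $V\ge1+\delta$. Define

$$
L=\Big\lceil\frac{4V}{\delta}\Big\rceil,\quad M=\Big\lceil\frac{16V}{\delta^2}\Big\rceil,\quad \mu=M\Big\lceil\frac{\ln(emn)}{\delta}\Big\rceil,\quad q=L\lceil2^{6/\delta}\rceil,
$$

and let $D=(1-\delta)V\mu$ and $B=\lfloor n/(q\mu)\rfloor$. Note that $q\mu=O_\delta(V^2\ln(emn))$. We assume $B\ge1$.

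**Groups and Words:** A *group* consists of $q\mu$ flows of base rate 1. A *word* is a set of $\mu$ flows of a group. A set $Y$ *catches* a word $W$ if $|Y\cap W|>\delta\mu$.

**Lemma 1.** *A group has words $W_\theta$, $\theta\in\{0,1\}^\mu$, such that every set catching $\ell\le L$ of them contains at least $\delta\ell\mu/2$ flows of the group.*

*Proof.* Arrange the flows in $\mu$ columns of height $q$, and let each word choose one flow per column independently and uniformly. Expose the $\ell\mu$ choices of $\ell\le L$ fixed words in order. Each repeats an earlier choice with conditional probability at most $L/q\le2^{-6/\delta}$. Hence at least $\delta\ell\mu/2$ repeats occur with probability at most $2^{\ell\mu}2^{-3\ell\mu}$.

There are at most $2^{\ell\mu}$ choices of the words, and $\sum_{\ell\ge1}2^{-\ell\mu}<1$. So for some outcome, any $\ell\le L$ words have a union of size at least $(1-\delta/2)\ell\mu$. A set catching all of them misses at most $(1-\delta)\ell\mu$ flows of this union. ∎

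**Skeletons:** A *skeleton* is a finitely supported random sequence of a fixed number of rounds, with history $\mathcal G_r$ through round $r$. Round $r$ has between 1 and $B$ active groups, a nonempty set of open centers, and a weight $\omega_r\ge0$. Group $g$ is active during an interval of rounds. It has a setup cost $c_g$ and a deterministic nondecreasing counter $\nu_g(r)\in\{0,\dots,\mu\}$.

A pair $(g,i)$ is *live* if $g$ is active and $i$ is open. Whenever $(g,i)$ is live in round $r$, we require

$$
E\Big[\sum_{r'\ge r}\omega_{r'}\mathbf 1\{(g,i)\text{ live in }r'\}\,\Big|\,\mathcal G_r\Big]\le c_g,\tag{1a}
$$

$$
E\Big[\sum_{r'\ge r}\omega_{r'}2^{\nu_g(r)-\nu_g(r')}\mathbf 1\{g\text{ active in }r'\}\,\Big|\,\mathcal G_r\Big]\le\frac{2c_g}{M}.\tag{1b}
$$

A *cover* is a set of pairs with distinct groups such that some pair is live in each round of positive weight. Let $\Gamma$ be the least total $\sum c_g$ of a cover.

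**From a Skeleton to an Input:** The edge and the open centers have price zero. Closed centers have a large price $b^*$, fixed in Appendix A. Each group $g$ draws a uniform secret $\theta_g\in\{0,1\}^\mu$, independently of everything else. Its *candidates* in round $r$ are the words $W_\theta$ for which $\theta$ and $\theta_g$ agree in the first $\nu_g(r)$ bits.

Let $n_r$ flows be active in round $r$. For every set $Y$ of fewer than $D$ active flows, in a fixed order, the round has one *test slot* with capacity

$$
C_Y=|Y|+V(n_r-|Y|)-D.
$$

The test is *armed* if $\omega_r>0$ and $Y$ catches no candidate of an active group. In an armed test, the flows of $Y$ have volume 1 and the other active flows have volume $V$. A volume of at least $D$ must then be diverted.

In an unarmed test, all active flows have volume 1. They fit at the edge, because $(V-1)(n_r-|Y|)\ge(\delta V/2)(q-V)\mu\ge D$. After its tests, the round ends with $w$ idle slots, which have unit volumes and capacity $n$.

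**Lemma 2.** *On the inputs generated by a skeleton, every randomized algorithm with window $w$ has ratio at least $(1-2\delta)V\,E[\sum_r\omega_r]/E[\Gamma]$.*

*Proof.* See Appendix A. To pass the tests, the algorithm must divert $D$ flows or catch a candidate. Condition (1a) prices the first option, and (1b) shows that the second is far more expensive.

### 4.2 Lower Bound with Exact Prediction Windows

**Theorem 1.** *Let $0<\delta\le1/4$, $V\ge1+\delta$, and $B\ge1$. For every finite $w$, every randomized algorithm with window $w$ has ratio at least $(1-3\delta)V\ln(mB)$. This holds with $c_j=s_j=1$ and at most $n$ flows in total.*

*Proof.* Start with $B$ active groups of cost 1 and $m$ open centers. Divide time into epochs of $M$ rounds, and let $\nu_g(r)=r$. While $x\ge2$ groups remain, a uniformly random set of $\lceil\delta x\rceil$ groups departs after the epoch. Once one group remains, close centers by the same rule. Each round of such an epoch has weight $p/M$, where $p=\lceil\delta x\rceil/x$. When one pair remains, run a last epoch with $p=1$.

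There are at most $\ln(mB)/\delta+1$ epochs, so the counters stay at most $\mu$. A live pair is removed after an epoch with probability $p$, counting the end of the input as a removal. It is removed exactly once, which gives (1a). Condition (1b) follows from $\omega_r\le1/M$. The last pair is a cover, so $\Gamma=1$.

Let $H_x$ be the $x$-th harmonic number. Each of the $\lceil\delta x\rceil$ terms of $H_x-H_{x-\lceil\delta x\rceil}$ is at most $1/((1-\delta)x)$. Therefore

$$
\sum_r\omega_r\ge1+(1-\delta)(H_B+H_m-2)\ge(1-\delta)\ln(mB),
$$

where we used $H_x\ge\ln x+1/2$. Lemma 2 completes the proof. ∎

### 4.3 Lower Bound with an Inaccurate Forecast of the Whole Horizon

The preceding input hides departures and price changes. With flow-dependent setup costs, uncertainty in the volumes alone suffices.

**Theorem 2.** *Let $0<\delta\le1/4$, $V\ge1+\delta$, $m=1$, and $B\ge1$. Suppose that all prices, capacities, setup costs, base rates, and lifetimes are announced in advance. For every finite $w$, every randomized algorithm with window $w$ still has ratio at least $(1-4\delta)V\ln B$.*

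*Proof.* See Appendix B. We use a skeleton with fixed, nested lifetimes, in which only the weights are random.

In particular, fix $0<\eta<1$ and suppose that every volume is within a factor $1\pm\eta$ of its forecast. The ratio is then at least $\big(\frac{1+\eta}{1-\eta}-o(1)\big)\ln n$ as $n\to\infty$.

## 5 Online Algorithm

The algorithm works for every $V\ge1$ and reads only the current slot. Its parameters are

$$
\varepsilon=\frac1{\lceil3V^{1/5}\rceil},\qquad\gamma=\ln(1+2mn),\qquad N=\frac{mn}{\varepsilon},
$$

$$
K=(1+2\varepsilon)\big((1+3\varepsilon)V+5\varepsilon^{-3}\ln(eV)\big)=V+O(V^{4/5}).
$$

### 5.1 Fractional Algorithm

For each center $i$ and active flow $j$, keep a number $\phi_{ij}$, initially zero. Define

$$
x_{ij}=\frac{\exp(\phi_{ij}^+/c_j)-1}{mn},\qquad x_j=\sum_ix_{ij}.
$$

Inactive flows have $x_{ij}=0$. Some flows are *pinned*, meaning that they will certainly be diverted. Flows arrive unpinned. For the set $\mathcal U$ of active unpinned flows, let

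$$
\Delta=\sum_{j\in\mathcal U}\sigma_{jt}-C_t,\qquad a_j=\min\{1,\sigma_{jt}/\Delta\}\ \text{ if }\Delta>0.
$$

**Algorithm 1: Fractional Algorithm, for slot $t$**

1. Decrease each $\phi_{ij}$ by $\gamma b_{it}\sigma_{jt}$.
2. Release every pinned flow with $x_j<1+\varepsilon$.
3. While $\Delta>0$ and $\sum_{j\in\mathcal U}a_jx_j<K$, continuously raise every $\phi_{ij}$ with $j\in\mathcal U$ at rate $a_j$. When $x_j$ reaches $1+2\varepsilon$, pin $j$ and recompute $\mathcal U$, $\Delta$, and the rates.
4. Replace each $\phi_{ij}$ by $\phi_{ij}^+$.

Step 3 ends because $\Delta\le0$ once all flows are pinned. We write $x_{ijt}$, $x_{jt}$, and $\phi_{ijt}$ for the values at the end of slot $t$.

### 5.2 Randomized Rounding Algorithm

**Tokens:** Draw $\xi$ uniformly from $[0,1)$, once. In slot $t$, pair $(i,j)$ owns $\lfloor Nx_{ijt}+\xi\rfloor$ *tokens*, which are created or deleted as this number changes. Each flow gives distinct *labels* from $\{1,\dots,N\}$ to as many of its tokens as possible. A token keeps its label until it is deleted.

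**The Pool:** The *pool* consists of the labeled tokens of unpinned flows. Between slots we update it one token at a time, deletions first. Flow $j$ and its tokens have *level* $\lceil\log_4c_j\rceil$ and *class* $\lfloor\log_{1+\varepsilon}s_j\rfloor$.

We maintain two colorings of the pool, by the procedures in Appendix D.

**Balanced Coloring:** Within one class, let $p_\ell$ count the pool tokens of level at least $\ell$. Each color $\chi\in\{0,\dots,N-1\}$ appears on exactly

$$
\lfloor(p_\ell+\chi)/N\rfloor-\lfloor(p_{\ell+1}+\chi)/N\rfloor\tag{2}
$$

tokens of level $\ell$ in the class, and these belong to distinct flows.

**Top Coloring:** Order all pool tokens by base rate, breaking ties consistently. Let $T_\ell$ be the $N/\varepsilon^2$ largest tokens of level at least $\ell$, or all of them if there are fewer. The tokens of each $T_\ell$ have distinct colors from a second palette of $N/\varepsilon^2$ colors. Tokens in no $T_\ell$ have no top color.

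Algorithm 2 selects routes by four rules. Its random choices are uniform, independent, and made only once.

**Algorithm 2: Rounding Algorithm**

1. *Independent rule.* Each flow $j$ draws a label $\chi_j$ and selects its token with that label, if there is one.
2. *Repair rule.* Draw a balanced color $\chi'$ and a number $\xi'\in[0,1)$. In each class, let $Z_\ell$ count the pool tokens of level at least $\ell$ selected by Rule 1. Call level $\ell$ *short* if $Z_\ell<(1-\varepsilon)p_\ell/N-\varepsilon^{-2}-1-\xi'$. In every short level, select the tokens of color $\chi'$.
3. *Large-flow rule.* Draw a top color and select its tokens.
4. *Price rule.* Ignoring capacity, run the single-flow algorithm of Appendix D for each flow, and select the route that it uses, if any.

A selected token of $(i,j)$ is a selected route from $j$ to $i$. A flow is diverted exactly when it has a selected route. It keeps its current route for as long as that route stays selected.

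## 6 Performance Analysis

### 6.1 Overview

Let $S$ be the total increase of the variables $x_{ij}$ in Algorithm 1, weighted by $c_j$, and let $R=\sum_{t,i,j}b_{it}\sigma_{jt}x_{ijt}$. We establish

$$
\begin{aligned}
E[\text{cost}]&\le(1+O(\varepsilon))S+3R+O(\log 2m)\,\mathrm{OPT}&&\text{(3a)}\\
&\le\big((1+O(\varepsilon))(K+1)\gamma+3(K+2)+O(\log 2m)\big)\mathrm{OPT}&&\text{(3b)}\\
&\le(V+O(V^{4/5}))(\ln(mn)+5)\,\mathrm{OPT}.&&\text{(3c)}
\end{aligned}
$$

All implied constants are absolute. Lemma 4 gives (3a), Lemma 3 gives (3b), and (3c) follows from the choice of parameters.

### 6.2 Analysis of the Two Algorithms

**Lemma 3.** *$S\le(K+1)\gamma\,\mathrm{OPT}$ and $R\le(K+2)\,\mathrm{OPT}$.*

*Proof.* See Appendix C.

**Lemma 4.** *The two colorings can be maintained online so that (3a) holds.*

*Proof.* See Appendix D. Following the balanced coloring at all times would lose a constant factor. Rule 2 follows it only after a large deviation of Rule 1.

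**Lemma 5.** *The schedule respects the edge capacity for every outcome of the random choices.*

*Proof.* See Appendix E.

### 6.3 The Optimal Ratio

Lemmas 3–5 prove the following theorem.

**Theorem 3.** *In the model of Section 3, for all $V,m,n\ge1$, Algorithms 1 and 2 have ratio at most $(V+O(V^{4/5}))(\ln(mn)+5)$.*

**Corollary 1.** *In the model of Section 3, for any finite window, the optimal randomized ratio is*

- *$(1+o(1))V\ln(mn)$, if $V,n\to\infty$ and $V\ln(2m)=n^{o(1)}$;*
- *$\Theta_\alpha(V\log(mn))$, if $\alpha>0$ is fixed, $n$ is large, $V\ge2$, and $V^2\ln(2m)\le n^{1-\alpha}$.*

*Proof.* Theorem 3 gives both upper bounds. In the first case, $B=n^{1-o(1)}$ for each fixed $\delta$, so we apply Theorem 1 and let $\delta\to0$. In the second, take $\delta=1/4$ and note that $B\ge n^{\alpha/2}$ for large $n$. ∎

## 7 Discussions on the Assumptions

**What if setup costs depend on the center?** Suppose that $\max_ic_{ij}\le\kappa\min_ic_{ij}$ for every flow. Running our algorithm with $c_j=\max_ic_{ij}$ then loses at most a further factor $\kappa$.

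Some restriction is necessary, even for $V=1$. Take $n$ permanent unit flows, $d=0$, and centers $0,\dots,n$. Let $c_{0j}=1$ and $c_{jj}=0$, and let all other setup costs be $n$. For a set cover element that lies in the sets indexed by $A$, present a slot of capacity $|A|-1$. The centers in $A$ have price $n$, and the others have price zero.

Flows outside $A$ can be diverted for free. Some flow of $A$ must also be diverted, at cost at least $n$ unless it uses center 0. Thus a cover gives a schedule of the same cost. An online schedule gives an online cover of no greater cost, by buying all sets once it has paid $n$. The bound of [9] now gives ratio $\Omega(\sqrt n)$.

**How large are the hard inputs?** Their horizons are superpolynomial in $n$, and the dependence on $\delta$ is exponential. Theorem 2 also uses exponentially many flows over time and exponentially spread setup costs. The bounds therefore limit guarantees stated in terms of $n$, $m$, $V$, and $w$. They do not exclude better guarantees for short horizons, or for bounded ratios of setup cost to per-slot cost.

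## 8 Concluding Remarks

With center-independent setup costs and known volume bands, fluctuation by a factor $V$ multiplies the optimal randomized ratio of cloud-edge scrubbing by $\Theta(V)$ in the ranges of Corollary 1. In the first of those ranges the leading constant is 1, and no finite prediction window improves it. We have not determined the leading constant for fixed $V>1$, or the order of the ratio when $V$ approaches or exceeds $\sqrt n$.

## Appendix A: Proof of Lemma 2

**Offline Cost:** For each pair $(g,i)$ of an optimal cover, route the word $W_{\theta_g}$ to $i$ while the pair is live. This word is always a candidate. In an armed test, at least $(1-\delta)\mu$ of its flows therefore have volume $V$, for a total of at least $D$. Hence $\mathrm{OPT}\le\mu\Gamma$.

**Online Cost:** By averaging, it suffices to show that the cost $Q$ of every deterministic algorithm satisfies

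$$
E[Q]\ge(1-2\delta)V\mu\,E\Big[\sum_r\omega_r\Big].\tag{4}
$$

The input distribution has finite support. Choose $b^*$ so large that (4) holds for any algorithm that ever sends an active flow to a closed center. We may then assume that this never happens.

Let $\mathcal F_r$ consist of $\mathcal G_r$ and the secret bits used through round $r$. Because of the idle slots, the decisions in the tests of round $r$ depend only on $\mathcal F_r$. Given $\mathcal F_r$, the unused bits are uniform and independent of the skeleton, and (1a) and (1b) still hold.

Let $Y_r$ be the set of active flows diverted in at least one test of round $r$. Call a round of positive weight *large* if $|Y_r|\ge D$, and *small* otherwise.

**Large Rounds:** Consider a flow $j$ of group $g$ and a center $i$. If $j$ is ever at $i$ during a test, the algorithm pays $c_g$ for that route. Apply (1a) in the first round in which this happens, and sum over $i$ and $j$. This gives $E[\sum_r\omega_r|Y_r|]\le E[Q]$. The large rounds thus have expected total weight at most $E[Q]/D$.

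**Small Rounds:** A small round contains a test for the set $Y_r$ itself. If this test were armed, the algorithm would divert a volume of at most $|Y_r|<D$ in it, which is infeasible. So $Y_r$ catches a candidate of an active group $g$. Choose one such candidate by a fixed rule, and appoint it a *witness* of $g$ unless it already is one. Let $\ell_g$ be the final number of witnesses of $g$.

In every small round, some witness is a candidate of an active group. A witness appointed in round $r$ is still a candidate in round $r'$ with conditional probability $2^{\nu_g(r)-\nu_g(r')}$, independently of the skeleton. By (1b), the small rounds have expected total weight at most

$$
\frac2M\sum_gc_gE[\ell_g].\tag{5}
$$

We claim that the algorithm sets up at least $\delta\mu\ell_g/8$ routes for group $g$. If $\ell_g\le L$, apply Lemma 1 to $\bigcup_rY_r$.

Otherwise, divide the witnesses in order of appointment into $\lfloor\ell_g/L\rfloor\ge\ell_g/(2L)$ full batches of size $L$. By Lemma 1, the sets $Y_r$ of the appointment rounds of one batch contain at least $\delta L\mu/2$ flows of $g$. Fewer than $D\le\delta L\mu/4$ of these were diverted in the tests of the last appointment round of the preceding batch, since that round was small. Each of the others needs a setup after those tests and by the end of the current batch's last tests. These time intervals are disjoint for different batches, which proves the claim.

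Consequently, (5) is at most $16E[Q]/(M\delta\mu)\le\delta E[Q]/(V\mu)$. Adding the two kinds of rounds gives

$$
E\Big[\sum_r\omega_r\Big]\le\Big(\frac1{1-\delta}+\delta\Big)\frac{E[Q]}{V\mu}\le\frac{E[Q]}{(1-2\delta)V\mu},
$$

which is (4). ∎

## Appendix B: Proof of Theorem 2

The rounds are the leaves of a complete $\mu$-ary tree of height $B$, from left to right. Each node of height $k\ge1$ is a group of cost $M^k$, active during its own leaves. Its counter is the index of the child that contains the current leaf. Exactly $B$ groups are active in each round, and the single center is always open.

Each internal node independently draws an integer $X\ge1$ with $\Pr[X>x]=(1-1/M)^x$, and marks its first $\min\{X,\mu\}$ children. A leaf has weight 1 if every non-root node on its path is marked, and weight 0 otherwise. The history $\mathcal G_r$ records the marks of the nodes whose first leaf is at most $r$. All inputs other than the volumes are deterministic, so announcing them changes nothing in Lemma 2.

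First, we verify (1a) and (1b). Given $\mathcal G_r$, the $x$-th next child of an ancestor of leaf $r$ is marked with probability at most $(1-1/M)^x$. These bounds sum to $M-1$. A marked subtree of height $h-1$ that has not started has expected weight at most $M^{h-1}$. The expected remaining weight below the ancestor of height $k$ is therefore at most

$$
1+\sum_{h=1}^k(M-1)M^{h-1}=M^k,
$$

which is (1a). In (1b), the current child contributes at most $M^{k-1}$, and the $x$-th next child at most $2^{-x}M^{k-1}$. The sum is at most $2M^{k-1}$, as required.

Second, since $e^{-\mu/M}\le\delta/n$,

$$
E\Big[\sum_r\omega_r\Big]=M^B\big(1-(1-1/M)^\mu\big)^B\ge(1-\delta)M^B.
$$

Third, let $\Gamma_k$ be the least cover cost for a tree of height $k$, and let $u_k=M^k/E[\Gamma_k]\ge1$. A cover either uses the root or covers the subtree of each marked child. For $k\ge2$, write $u=u_{k-1}$. Conditioning on $X$ and applying Jensen's inequality gives

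$$
\frac1{u_k}\le E\min\Big\{1,\frac X{Mu}\Big\}\le\frac{1-(1-1/M)^{\lceil Mu\rceil}}u\le\frac{1-e^{-(1+\delta)u}}u.
$$

The last step uses $1-1/M\ge e^{-1/(M-1)}$ and $\lceil Mu\rceil\le(M+1)u\le(1+\delta)(M-1)u$.

It follows that $u_k\ge u+e^{-(1+\delta)u}$, and hence $e^{(1+\delta)u_k}\ge e^{(1+\delta)u}+1$. By induction, $u_B\ge(\ln B)/(1+\delta)$. Lemma 2 gives ratio at least

$$
\frac{(1-2\delta)(1-\delta)}{1+\delta}V\ln B\ge(1-4\delta)V\ln B.\qquad∎
$$

## Appendix C: Proof of Lemma 3

Let $\Lambda$ be the total duration of Step 3. Let $A_{jt}$ be the amount by which Step 3 raises each $\phi_{ij}$ in slot $t$.

First, we show that $\Lambda\le\gamma\,\mathrm{OPT}$. At every moment of Step 3, the flows of $\mathcal U$ diverted by the optimum have volume at least $\Delta$, so their rates $a_j$ sum to at least 1. Hence $\Lambda$ is at most the sum of $A_{jt}$ over the pairs $(j,t)$ for which the optimum diverts $j$ in slot $t$.

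Always $x_{ij}\le2$, and so $\phi_{ij}\le\gamma c_j$. Moreover,

$$
\phi_{ijt}\ge\phi_{ij,t-1}-\gamma b_{it}\sigma_{jt}+A_{jt},\tag{6}
$$

with equality if $x_{ijt}>0$. Sum (6) over a maximal stay of the active flow $j$ at center $i$ in the optimum. This gives $\sum_tA_{jt}\le\gamma(c_j+\sum_tb_{it}\sigma_{jt})$, which is $\gamma$ times the cost of the stay. Summing over all stays proves the claim.

Second, $S$ grows at rate at most

$$
\sum_{j\in\mathcal U}\sum_ia_j\Big(x_{ij}+\frac1{mn}\Big)\le K+1.
$$

Thus $S\le(K+1)\Lambda\le(K+1)\gamma\,\mathrm{OPT}$.

Third, $x_{ij}$ is a nonnegative nondecreasing function of $\phi_{ij}$. Comparison with its integral shows that $\sum_tx_{ijt}(\phi_{ijt}-\phi_{ij,t-1})\ge0$ over the lifetime of $j$. Multiplying (6) by $x_{ijt}$ makes it an equality, so $\gamma R\le\sum_{t,j}A_{jt}x_{jt}$.

Fix a moment of Step 3 in slot $t$, with data $\mathcal U,\Delta,a$. Let $\mathcal U',\Delta',a'$ be the data during the last stretch of raising in that slot. Then $\mathcal U'\subseteq\mathcal U$ and $0<\Delta'\le\Delta$, so $a_j\le a'_j$ on $\mathcal U'$. Hence

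$$
\sum_{j\in\mathcal U}a_jx_{jt}\le\sum_{j\in\mathcal U'}a'_jx_{jt}+\frac{2(\Delta-\Delta')}{\Delta}\le K+2.
$$

Integrating over Step 3 gives $\gamma R\le(K+2)\Lambda$, so $R\le(K+2)\,\mathrm{OPT}$. ∎

## Appendix D: Proof of Lemma 4

A flow enters a route at most once during each maximal period in which that route is selected. We may therefore charge $c_j$ whenever a rule newly selects a token or route of flow $j$, and add the costs of the four rules. Tokens, labels, and colors depend only on the input and $\xi$. When analyzing a single pool update, we condition on $\xi$.

**Volume Charges:** Pair $(i,j)$ owns $Nx_{ijt}$ tokens in expectation. Each of Rules 1–3 selects a given token with probability at most $1/N$. Together they incur expected volume charges of at most $3R$.

**Rule 1:** Give each token of flow $j$ the weight $c_j$. The tokens created have expected total weight at most $NS$. Each is labeled at most once, so Rule 1 has expected setup cost at most $S$.

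**Pool Updates:** A token enters the pool only when it is labeled or when its flow is released. A release inserts at most $N$ tokens. Between the pinning of $j$ and its release, $x_j$ falls by at least $\varepsilon$. The number of releases, weighted by $c_j$, is thus at most $S/\varepsilon$. The total weight $G$ of all insertions and deletions satisfies

$$
E[G]\le2N(S+S/\varepsilon)\le4NS/\varepsilon.\tag{7}
$$

**Rule 2:** We first maintain the balanced coloring. The quotas (2) sum to $p_\ell-p_{\ell+1}$, and any two of them differ by at most one. Give an inserted token any color not used by its flow.

An update at level $\ell'$ affects only the levels $\ell\le\ell'$ of its class. At each of them, either all quotas are still met, or one color has one token too many and another has one too few. In the latter case the first color appears on strictly more flows of that level than the second. Some flow therefore has the first color but not the second, and we recolor its token. At most two colors are assigned per level.

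Now fix an update of a token of flow $j$ and a level $\ell\le\ell'$. Let $P>0$ be the larger of the values of $p_\ell/N$ before and after the update. The contribution $Z'$ of the other flows to $Z_\ell$ is a sum of independent Bernoulli variables, with mean in $[P-1,P]$. If level $\ell$ is short after the update, then

$$
Z'\le E[Z']-(\varepsilon P+\varepsilon^{-2}).
$$

By the Chernoff bound, this event has probability at most

$$
\exp\Big(-\frac{(\varepsilon P+\varepsilon^{-2})^2}{2P}\Big)\le\exp\Big(-\frac{\varepsilon^2P}2-\frac1\varepsilon\Big).
$$

On this event, new selections at level $\ell$ arise in two ways.

- A token receives the color $\chi'$. The expected number of such tokens is at most $2/N$.
- The level turns short, which selects at most $P+1$ tokens. This requires that the updated token has label $\chi_j$, or that the threshold in Rule 2 crosses an integer. Each has probability at most $1/N$.

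These necessary conditions depend only on $\chi'$, $\chi_j$, and $\xi'$, so they are independent of $Z'$. The expected number of new selections is at most

$$
\frac{2P+4}N\exp\Big(-\frac{\varepsilon^2P}2-\frac1\varepsilon\Big)\le\frac{(4\varepsilon^{-2}+4)e^{-1/\varepsilon}}N=O\Big(\frac{\varepsilon^2}N\Big).
$$

Each costs at most $4^\ell$, and $\sum_{\ell\le\ell'}4^\ell=O(c_j)$. By (7), Rule 2 has expected setup cost $O(\varepsilon S)$.

**Rule 3:** An update at level $\ell'$ leaves $T_\ell$ unchanged for $\ell>\ell'$, and adds at most one token to each other $T_\ell$. Restore the top coloring in decreasing order of $\ell$.

The tokens of $T_\ell$ above level $\ell$ belong to $T_{\ell+1}$, so their colors are already distinct. A token of level $\ell$ needs a new color only if it is new to $T_\ell$, or if it clashes with a higher-level token that is new to $T_\ell$ or has just been recolored. Unused colors exist because $|T_\ell|\le N/\varepsilon^2$.

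The number $k_\ell$ of assignments at level $\ell$ thus satisfies $k_\ell\le1+\sum_{h>\ell}k_h$, so $k_\ell\le2^{\ell'-\ell}$. Their total weight is at most $\sum_{\ell\le\ell'}2^{\ell'-\ell}4^\ell=2\cdot4^{\ell'}$. Each uses the drawn color with probability $\varepsilon^2/N$. By (7), Rule 3 has expected setup cost $O(\varepsilon S)$.

**Rule 4:** A metrical task system with $k\ge2$ states at mutual distance $c$ has a randomized algorithm of expected cost $O(\log k)(\mathrm{opt}+c)$, where $\mathrm{opt}$ is its offline optimum [6].

Let $O_j$ be the cost of flow $j$ in the optimum of our problem. Keep $j$ local until its cumulative local cost, including the current slot, would exceed $c_j$. This costs at most $O_j$, and if the threshold is reached then $O_j\ge c_j$. From that slot on, run the algorithm of [6] with the edge and the centers as states, at mutual distance $c_j$. Its offline optimum is at most $2O_j+c_j$. Rule 4 therefore costs $O(\log 2m)\,\mathrm{OPT}$ in total.

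A flow is local in our schedule only if Rule 4 keeps it local, so this also pays for all local scrubbing. Adding the bounds gives (3a). ∎

## Appendix E: Proof of Lemma 5

Consider the data at the end of a slot. Flow $j$ owns at least $Nx_j-m\ge N(x_j-\varepsilon)$ tokens. A pinned flow thus uses all $N$ labels and is selected by Rule 1. If $\Delta\le0$, we are done.

Otherwise, $\sum_{j\in\mathcal U}a_jx_j\ge K$. Let $k_j$ count the pool tokens of $j\in\mathcal U$. Since $x_j\le1+2\varepsilon$, we have $k_j\ge\min\{N,Nx_j-m\}\ge Nx_j/(1+2\varepsilon)-m$. Hence

$$
\frac1N\sum_{j\in\mathcal U}a_jk_j\ge(1+3\varepsilon)V+5\varepsilon^{-3}\ln(eV)-\varepsilon.\tag{8}
$$

Suppose that the capacity is violated. Then the selected flows of $\mathcal U$ have total volume, and hence total base rate, below $\Delta$. We bound the left side of (8) from above.

First, fewer than $N/\varepsilon^2$ pool tokens have $s_j\ge\Delta$. Otherwise the largest of them would carry every top color, and Rule 3 would select one. These tokens contribute less than $\varepsilon^{-2}$.

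Second, consider a class $h$ with $p>0$ pool tokens and $f_h$ selected unpinned flows. Starting from its lowest occupied level, let $\ell$ be the first level that is not short. It exists because no level above the highest occupied one is short. Rule 1 selects at least $(1-\varepsilon)p_\ell/N-\varepsilon^{-2}-2$ flows of level at least $\ell$. By summing (2), Rule 2 selects at least $(p-p_\ell)/N-1$ flows of lower levels. Therefore

$$
\frac pN\le\frac{f_h+\varepsilon^{-2}+3}{1-\varepsilon}.\tag{9}
$$

Third, every token with $s_j<\Delta$ lies in a class with $(1+\varepsilon)^h<\Delta$. In that class,

$$
a_j\le\alpha_h:=\min\{1,V(1+\varepsilon)^{h+1}/\Delta\}.
$$

Summing over these classes, our supposition gives $\sum_h\alpha_hf_h\le(1+\varepsilon)V$. After the largest $\lceil1+\log_{1+\varepsilon}V\rceil$ of them, the remaining $\alpha_h$ are dominated by a geometric series of sum $1+1/\varepsilon$. Since $\varepsilon\le1/3$,

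$$
\sum_h\alpha_h\le3+\frac1\varepsilon+\log_{1+\varepsilon}V\le\frac{2\ln(eV)}\varepsilon.
$$

By (9), the left side of (8) is less than

$$
\varepsilon^{-2}+\frac{(1+\varepsilon)V+2(\varepsilon^{-2}+3)\varepsilon^{-1}\ln(eV)}{1-\varepsilon}\le(1+3\varepsilon)V+4\varepsilon^{-3}\ln(eV)+\varepsilon^{-2}.
$$

This contradicts (8), because $\varepsilon^{-3}\ge\varepsilon^{-2}+\varepsilon$. ∎
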